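# When the order of sweeps alone accelerates the new SOR-like method for symmetric saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The splitting of Wen, Wu and Guan defines a forward and a backward SOR-like sweep with parameters $\alpha>0$, $\beta\ge0$ and $0<\omega,\tau<2$. We ask whether ordering these two sweeps can replace tuning the parameters. Let the Schur complement have a symmetric positive definite preconditioner, with preconditioned spectrum in $[1/\kappa,1]$. Fix parameters for which the forward and the symmetric methods converge for every $\kappa$. We prove that, in exact arithmetic, the least number of sweeps that halves the error for all such problems is $\kappa^{1/2+o(1)}$ if $\omega(2-\alpha)>2$ and $\alpha\omega\ne1$, and is $\kappa^{1+o(1)}$ otherwise. In the first case the backward sweep diverges on its own, and each exponent above $1/2$ is attained by a single ordering independent of $\kappa$. The orderings come from a compactness argument, so the constants are not explicit.

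**Keywords:** Saddle-point problems; SOR-like method; Ordering of sweeps; Convergence rate

## 1 Introduction

We are concerned with the linear system

$$\mathcal A x\equiv\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix}\equiv b,\tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $n<m$. Up to the sign of its second block row, this is the symmetric saddle-point problem of incompressible flow and constrained optimization [4]. Put $S=B^TA^{-1}B$. We write $\mathcal C_\kappa$ for the class of triples $(A,B,Q)$, of any size, such that $Q$ is symmetric positive definite and the spectrum of $Q^{-1}S$ lies in $[1/\kappa,1]$.

The SOR-like method for (1.1) is due to Golub et al. [7]. Bai et al. [3] added a second parameter and obtained the optimal convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Symmetric versions appear in [6, 16]. Louka and Missirlis [10] and Wang and Huang [13] optimized variants with more parameters and arrived at the same factor. The optimal parameters in these works depend on $\kappa$.

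Wen, Wu and Guan [15], building on a method of Guan, Ren and Feng, used the splitting $\mathcal A=\mathcal D-\mathcal L-\mathcal U$ with

$$\mathcal D=\begin{pmatrix}\frac1\alpha A&0\\0&Q\end{pmatrix},\qquad \mathcal L=\begin{pmatrix}0&0\\B^T&\beta Q\end{pmatrix},\qquad \mathcal U=\begin{pmatrix}(\frac1\alpha-1)A&-B\\0&(1-\beta)Q\end{pmatrix}$$

and the relaxation matrix $\Omega=\operatorname{diag}(\omega I_m,\tau I_n)$. This gives a forward and a backward sweep,

$$x\leftarrow x+(\mathcal D-\Omega\mathcal L)^{-1}\Omega(b-\mathcal Ax),\qquad x\leftarrow x+(\mathcal D-\Omega\mathcal U)^{-1}\Omega(b-\mathcal Ax).\tag{1.2}$$

Their GNSOR-like method repeats the first sweep, and their GNSSOR-like method alternates the two. In each method the eigenvalues depend on only two combinations of the four parameters. If the parameters are not retuned as $\kappa$ grows, the worst-case convergence factor is at best $1-\Theta(1/\kappa)$.

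These are only two of the possible orders. *If the parameters are frozen, can another order of the same two sweeps recover the acceleration?* We answer this for all $\alpha>0$, $\beta\ge0$, $0<\omega,\tau<2$ for which both methods of [15] converge on every $\mathcal C_\kappa$. The deciding condition is

$$\omega(2-\alpha)>2\quad\text{and}\quad\alpha\omega\ne1.\tag{1.3}$$

Under (1.3), for each $s\in(1/2,1)$, one infinite ordering has asymptotic convergence factor at most $\exp(-c\kappa^{-s})$ on all the classes $\mathcal C_\kappa$ simultaneously. No exponent below $1/2$ is possible. Without (1.3), halving the error takes at least $c\kappa/\log\kappa$ sweeps in the worst case, even if the order depends on $\kappa$. The splittings of [6, 16] have $\alpha=1$ and never satisfy (1.3), so the effect needs the extra parameter $\alpha$.

Acceleration by scheduling goes back to Young [17]; see [1, 2, 8] for recent work. Those schedules use step sizes or momenta that depend on $\kappa$. A fixed finite set of Richardson steps cannot accelerate, since each step multiplies the slowest component by $1-O(1/\kappa)$. Oswald and Zhou [11] reorder SOR for positive semidefinite systems and obtain bounds linear in the condition number. Closest in spirit is Wang [14], who accelerates by scheduling the resets of an undamped Hamiltonian flow. That mechanism uses oscillations of frequency $\sqrt\mu$ at a small eigenvalue $\mu$. It is unavailable here, because the eigenvalues of any fixed product of the sweeps (1.2) vary only by $O(\mu)$.

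We use instead a divergent backward sweep to amplify a small, accurately prepared part of the error. The preparation adapts the covering property on spaces of Taylor coefficients, an idea from the theory of parablenders; see Berger et al. [5].

Section 2 defines the ordered method. Section 3 proves the upper and lower bounds and treats a general nonsingular $Q$. Section 4 gives examples, and Sect. 5 states what remains open.

## 2 Methods

### 2.1 The ordered NSOR-like method

Put

$$d_1=1-\alpha\omega,\quad t_1=\frac{\tau}{1-\beta\tau},\quad d_2=\frac{1-\omega}{1-\omega+\alpha\omega},\quad t_2=\frac{\tau}{1-\tau+\beta\tau},\quad d=d_1d_2.\tag{2.1}$$

Solving the block triangular systems in (1.2) gives the following scheme.

**The ordered NSOR-like method.** Choose $y$, $z$ and an *ordering*, that is, an infinite sequence of letters $F$ and $G$. For each letter in turn, perform the corresponding two updates:

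$$\begin{aligned}F:&\quad y\leftarrow d_1y+(1-d_1)A^{-1}(p-Bz),&&\text{then}\quad z\leftarrow z+t_1Q^{-1}(B^Ty-q);\\ G:&\quad z\leftarrow z+t_2Q^{-1}(B^Ty-q),&&\text{then}\quad y\leftarrow d_2y+(1-d_2)A^{-1}(p-Bz).\end{aligned}$$

**Remark** Each sweep costs one solve with $A$ and one with $Q$. The orderings $F,F,F,\dots$ and $F,G,F,G,\dots$ give the GNSOR-like and GNSSOR-like methods.

### 2.2 Reduction to matrices of order two

Let $\Delta y,\Delta z$ be the errors and let $H=Q^{-1}S$. There is a unique $A$-orthogonal decomposition

$$\Delta y+A^{-1}B\Delta z=\xi_0+A^{-1}B\xi,\qquad B^T\xi_0=0.$$

An update of $y$ multiplies $\xi_0$ and $\xi$ by $d_i$. An update of $z$ adds $t_iH(\xi-\Delta z)$ to both $\xi$ and $\Delta z$. Hence the sweeps act on $(\xi,\Delta z)$ by $F(H)$ and $G(H)$, where

$$F(\mu)=\begin{pmatrix}d_1(1+t_1\mu)&-t_1\mu\\d_1t_1\mu&1-t_1\mu\end{pmatrix},\qquad G(\mu)=\begin{pmatrix}d_2(1+t_2\mu)&-d_2t_2\mu\\t_2\mu&1-t_2\mu\end{pmatrix}.\tag{2.2}$$

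A *word* $W$ is a finite product of these matrices, applied from right to left. Its length is $|W|$. It multiplies $\xi_0$ by the constant $\det W$, and $W(0)=\operatorname{diag}(\det W,1)$. For an ordering, $W_k$ denotes the product of its first $k$ sweeps.

We measure errors by $(\|\xi_0\|_A^2+\|\xi\|_S^2+\|\Delta z\|_S^2)^{1/2}$, which is within a factor $2$ of $(\|\Delta y\|_A^2+\|\Delta z\|_S^2)^{1/2}$. Using the spectral norm, set

$$\varepsilon_\kappa(W)=\max_{1/\kappa\le\mu\le1}\|W(\mu)\|.$$

On $\mathcal C_\kappa$ the matrix $H$ has an $S$-orthonormal eigenbasis. So the worst error reduction by $W$ on $\mathcal C_\kappa$ is

$$\max\{\varepsilon_\kappa(W),|\det W|\},\qquad\text{where }|\det W|\le\varepsilon_\kappa(W)^2.\tag{2.3}$$

The least number of sweeps that halves the error throughout $\mathcal C_\kappa$ is therefore

$$\mathrm{IT}(\kappa)=\min\{|W|:\varepsilon_\kappa(W)\le1/2\}.$$

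### 2.3 Admissible parameters

We call $\alpha>0$, $\beta\ge0$, $0<\omega,\tau<2$ *admissible* if the denominators in (2.1) are nonzero and the GNSOR-like and GNSSOR-like methods converge on every $\mathcal C_\kappa$. The characteristic polynomials of $F$ and $GF$ are

$$\lambda^2-[1+d_1-(1-d_1)t_1\mu]\lambda+d_1,\qquad \lambda^2-[1+d-(1-d)(t_1+t_2)\mu]\lambda+d,\tag{2.4}$$

as in [15]. The real polynomial $\lambda^2-a\lambda+c$ has both roots in the open unit disc exactly when $|c|<1$ and $|a|<1+c$ [18]. Thus the convergence requirement reads

$$0<(1-d_1)t_1<2(1+d_1),\quad |d_1|<1,\qquad 0<(1-d)(t_1+t_2)<2(1+d),\quad |d|<1.\tag{2.5}$$

## 3 Convergence analysis

Throughout this section the parameters are fixed and admissible. Constants $c,C>0$ may depend on them and may change from line to line. We write $e_1,e_2$ for the unit vectors and $E=\operatorname{diag}(0,1)$.

Since $\alpha\omega\ne0$, we have $d_1,d_2\ne1$. For complex $\mu$ near $0$ there are therefore analytic spectral decompositions

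$$F=\lambda_1\Pi_1+\frac{d_1}{\lambda_1}(I-\Pi_1),\qquad G=\lambda_2\Pi_2+\frac{d_2}{\lambda_2}(I-\Pi_2),\tag{3.1}$$

with real Taylor coefficients, $\Pi_i(0)=E$ and $\lambda_i=1-t_i\mu+O(\mu^2)$.

**Lemma 3.1**

(i) *We have $t_1,t_2>0$ and $d_2<1$. Moreover, (1.3) is equivalent to $d_2<-1$ and $d_1\ne0$.*

(ii) *As $a\to\infty$, $F(\mu)^a\to0$ uniformly on compact subsets of $(0,1]$. For all large integers $a$, $\|F(\mu)^a\|\le e^{-\mu}$ on $[0,1]$.*

*Proof* By (2.5), the numbers $t_1$,

$$t_1+t_2=\frac{\tau(2-\tau)}{(1-\beta\tau)(1-\tau+\beta\tau)}\qquad\text{and}\qquad 1-d=\frac{\alpha\omega(2-\omega)}{1-\omega+\alpha\omega}$$

are positive. So all three denominators in (2.1) are positive. Hence $t_2>0$, $d_2<1$, and $d_2<-1$ is equivalent to $\omega(2-\alpha)>2$. This proves (i).

The uniform convergence in (ii) holds because the spectral radius of $F(\mu)$ is less than $1$ on $(0,1]$. On a small interval $[0,\mu_1]$ we have $|d_1/\lambda_1|\le\lambda_1\le e^{-t_1\mu/2}$ and $\Pi_1=E+O(\mu)$. There (3.1) gives $\|F^a\|\le e^{-at_1\mu/2}(1+C\mu)$, with $C$ independent of $a$. Combining the intervals $[0,\mu_1]$ and $[\mu_1,1]$ proves (ii). □

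We next describe how words move directions. For $v$ analytic near $0$, put $\mathbf r(v)=(-\mu v,1)^T$. The range of $\Pi_i$ is spanned by $\mathbf r(v_i)$ for an analytic function $v_i$. We write $\Pi_1=\mathbf r(v_1)\ell$, where $\ell$ is an analytic row vector with $\ell(0)=e_2^T$.

Let $\hat W=\operatorname{diag}(-\mu,1)^{-1}W\operatorname{diag}(-\mu,1)$, so that

$$\hat F=\begin{pmatrix}d_1(1+t_1\mu)&t_1\\-d_1t_1\mu^2&1-t_1\mu\end{pmatrix},\qquad \hat G=\begin{pmatrix}d_2(1+t_2\mu)&d_2t_2\\-t_2\mu^2&1-t_2\mu\end{pmatrix}.\tag{3.2}$$

Then

$$W\mathbf r(v)=\zeta\,\mathbf r(W\cdot v),\qquad \zeta=\hat W_{21}v+\hat W_{22},\qquad W\cdot v=\frac{\hat W_{11}v+\hat W_{12}}{\zeta},\tag{3.3}$$

and $\zeta(0)=1$. At $\mu=0$ the two sweeps act as the affine maps $f(v)=d_1v+t_1$ and $g(v)=d_2(v+t_2)$. Their fixed points are

$$v_1(0)=\frac{t_1}{1-d_1},\qquad v_2(0)=\frac{d_2t_2}{1-d_2}.$$

If $d_2<-1$, then $v_2(0)<0<v_1(0)$.

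**Lemma 3.2** *Assume (1.3). Let $\Sigma$ be the closure of the semigroup generated by $f$ and $g$ in the group of invertible affine maps of $\mathbb R$. Then $\Sigma$ is a group and contains all translations.*

*Proof* The fixed points differ, so after an affine change of variable $f(v)=d_1v$ and $g(v)=d_2(v-1)+1$. Since $0<|d_1|<1<|d_2|$, Dirichlet's approximation theorem gives pairs of even integers $i,j\to\infty$ with $d_1^id_2^j\to1$. For each fixed integer $l\ge0$,

$$f^ig^{j-l}(v)\to h_l(v):=d_2^{-l}(v-1).$$

Thus $\Sigma$ contains $h_l$, and hence the translations

$$h_lh_0^kg^l(v)=v-1-kd_2^{-l},\qquad k,l\ge0.$$

These are dense among all translations because $d_2<-1$. Finally, $h_1$ differs from $g^{-1}$ by a translation, and $\lim f^{i-1}g^j$ differs from $f^{-1}$ by a translation. So $\Sigma$ is the closure of the group generated by $f$ and $g$. □

The next lemma prescribes any finite number of Taylor coefficients of a direction, with an error exponentially small in the length of the word.

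**Lemma 3.3** *Assume (1.3). Let $R\ge1$ be an integer, and let $\mathcal V$ be a bounded set of real polynomials of degree less than $R$. There is a constant $C$ such that, for each $u\in\mathcal V$ and each integer $l\ge1$, some word $W$ satisfies:*

(i) *$|W|\le Cl$, and $\|W(\mu)\|\le e^{Cl|\mu|}$ for complex $|\mu|\le1$;*

(ii) *the Taylor coefficients of $W\cdot v_1-u$ of order less than $R$ have modulus at most $C2^{-l}$.*

*Proof* *Step 1: a scaling limit.* Take a relatively compact open neighbourhood $\mathcal O$ of the identity in $\Sigma$. By Lemma 3.2, each element of $\overline{\mathcal O}$ is carried into $\mathcal O$ by left composition with the affine map of some nonempty word. By compactness, finitely many words suffice. Starting at the identity and repeating, we obtain an ordering for which the matrices $V_k=\hat W_k(0)$ and their inverses are bounded.

Let $M_j\in\{F,G\}$ be the $j$th sweep of this ordering, and let $t^{(j)}\in\{t_1,t_2\}$ be its parameter. With $V_0=I$, (3.2) gives

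$$V_j^{-1}\hat M_j(\mu)V_{j-1}=I+\mu X_j+\mu^2X_j'.$$

Here $X_j$ and $X_j'$ are bounded, and $X_j$ is upper triangular with diagonal $(t^{(j)},-t^{(j)})$. The product of these factors for $j=k,\dots,1$ is $V_k^{-1}\hat W_k(\mu)$.

Let $k(N)$ be the first $k$ with $t^{(1)}+\dots+t^{(k)}\ge N$. Since $t_1,t_2>0$, we have $k(N)=O(N)$. The matrices $\hat W_{k(N)}(\sigma/N)$ are thus locally uniformly bounded for $\sigma\in\mathbb C$, and deleting all the $X_j'$ changes them by $O(1/N)$. By Montel's theorem, a subsequence converges locally uniformly to an upper triangular matrix with diagonal $(\theta e^\sigma,e^{-\sigma})$, where $\theta\ne0$ is real. This limit acts by

$$v\mapsto\theta e^{2\sigma}v+\gamma(\sigma),\tag{3.4}$$

where $\gamma$ has real Taylor coefficients. From now on $N$ runs through this subsequence.

*Step 2: contractions with arbitrary translation part.* Let $\mathcal J=\mathbb R[\sigma]/(\sigma^R)$, normed by the sum of the moduli of the coefficients. A $2\times2$ matrix over $\mathcal J$ that is upper triangular and invertible at $\sigma=0$ acts bijectively on $\mathcal J$ by the fraction in (3.3). This action and its inverse are smooth jointly in the matrix and the point.

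Call such a matrix *attainable* if it is the limit of $\hat W^{(N)}(\sigma/N)$ modulo $\sigma^R$ for some words $W^{(N)}$. Attainability is preserved by products and, by a diagonal argument, by limits. Every $\hat W(0)$ is attainable. By Lemma 3.2, so is every translation by a real constant.

Compose $f^a$ with $R-1$ copies of (3.4), inserting constant translations before, between and after these copies. The result is

$$v\mapsto\Lambda v+\sum_{j=0}^{R-1}c_j\theta^je^{2j\sigma}+\tilde\gamma,\qquad \Lambda=d_1^a\theta^{R-1}e^{2(R-1)\sigma},$$

where the $c_j\in\mathbb R$ are arbitrary and $\tilde\gamma$ does not depend on them. The elements $e^{2j\sigma}$, $0\le j<R$, form a basis of $\mathcal J$, by Vandermonde's determinant. Fix $a$ with $\|\Lambda\|\le1/4$. Then $v\mapsto\Lambda v+w$ is the action of an attainable matrix for every $w\in\mathcal J$. The element $\Lambda$ is invertible because $d_1\ne0$.

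*Step 3: covering.* Choose a closed ball $\mathcal B\subset\mathcal J$ centred at $0$ that contains $v_1(\sigma/N)$ and $u(\sigma/N)$ for all $u\in\mathcal V$ and $N\ge1$. Finitely many sets $\Lambda(\frac12\mathcal B)+w_i$ cover $\mathcal B$. By Step 2, we can fix one large $N$ and finitely many words $U_i$ whose actions $\Psi_i$ on $\mathcal J$ have these properties:

- each $\Psi_i$ has Lipschitz constant at most $1/2$ on $3\mathcal B$;
- each point of $\mathcal B$ has a preimage in $\mathcal B$ under some $\Psi_i$;
- $|\det U_i|\le1/2$, since $\det U_i$ approximates $\Lambda(0)$.

Taking preimages $l$ times, write $u(\sigma/N)=\Psi_{i_1}\cdots\Psi_{i_l}(u')$, with $u'$ and all intermediate points in $\mathcal B$. Now start from $v_1(\sigma/N)$ in place of $u'$. By induction the new orbit stays in $3\mathcal B$, and its distance from the old orbit is at least halved at each step. So $W=U_{i_1}\cdots U_{i_l}$ satisfies (ii), because returning from $\sigma$ to $\mu$ costs at most the constant factor $N^R$.

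Finally, $\|U_i(0)\|=1$. Hence $\|U_i(\mu)\|\le1+C|\mu|$ for $|\mu|\le1$, which gives (i). □

We can now imitate a polynomial step of size $K$ with only $O(\log K)$ sweeps.

**Lemma 3.4** *Assume (1.3). There is an integer $\nu\ge2$ with the following property. For every real polynomial $P(x)=1+O(x^\nu)$ there are words $\Gamma_K$, defined for real $K\ge2$, such that $|\Gamma_K|=O(\log K)$ and*

$$\Gamma_K(x/K)\to P(x)E\qquad(K\to\infty)\tag{3.5}$$

*locally uniformly on $\mathbb C$. Moreover, for some constant $C_P$ and all large $K$,*

$$\|\Gamma_K(x/K)\|\le(1+x)^{C_P},\qquad 0\le x\le K.\tag{3.6}$$

*Proof* Put

$$c_0=t_1t_2(d-1),\quad c_1=t_2d_2(1-d_1)-t_1(1-d_2),\quad c_2=t_2(1-d_1)-t_1d_1(1-d_2).$$

Multiplying the matrices (2.2) gives

$$FG-GF=\mu\begin{pmatrix}c_0\mu&c_1-c_0\mu\\c_2+c_0\mu&-c_0\mu\end{pmatrix},$$

whose determinant is $\mu^2[c_0(c_2-c_1)\mu-c_1c_2]$. It is not identically zero, since $c_0\ne0$ and $c_1<0$. Hence $F$ and $G$ have no common eigenvector for small $\mu\ne0$. The kernel of $\ell$ is an eigenline of $F$, and $(I-\Pi_2)e_1$ is an eigenvector of $G$. Therefore

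$$\chi(\mu):=-\mu\,\ell(I-\Pi_2)e_1=\chi_0\mu^\nu+O(\mu^{\nu+1})$$

for some $\nu$ and some real $\chi_0\ne0$. We have $\nu\ge2$ because $\ell(0)(I-E)e_1=0$. From (3.1) and $(I-\Pi_2)\mathbf r(v_2)=0$ we obtain

$$\ell G^j\mathbf r(v)=\lambda_2^j\,\ell\Pi_2\mathbf r(v)+(d_2/\lambda_2)^j\chi(\mu)(v-v_2).\tag{3.7}$$

Write $P(x)=1+x^\nu P_1(x)$ with $\deg P_1<R$. Let $j$ be the least integer with $|d_2|^j\ge K^{\nu+R-1/2}$, and put $\eta_K=K^\nu/(\chi_0d_2^j)$. Then $|\eta_K|\asymp K^{1/2-R}$, so the coefficients of $\eta_KP_1(K\mu)$ are bounded in $K$. Apply Lemma 3.3 with $l=\lceil R\log_2K\rceil$, taking for $u$ the Taylor polynomial of degree $R-1$ of $v_2(\mu)+\eta_KP_1(K\mu)$. Let $W$ be the resulting word, and write $W\mathbf r(v_1)=\zeta\,\mathbf r(v)$.

For large $K$, this vector is bounded on $|\mu|\le1/l$ independently of $K$, and it equals $e_2$ at $0$. By Schwarz's lemma, $\zeta=1+O(l|\mu|)$ and $\zeta v=O(l)$. Thus $v$ is analytic and $O(l)$ on a disc $|\mu|\le c/l$.

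Set $\mu=x/K$ with $x$ in a fixed compact set. Lemma 3.3(ii) controls the first $R$ Taylor terms of $v$, and Cauchy's estimates control the rest. This gives

$$v-v_2=\eta_KP_1(x)+O(K^{-R}\log^{R+1}K)=\eta_K\big(P_1(x)+o(1)\big).$$

The quantities $\zeta$, $\lambda_2^j$ and $\ell\Pi_2\mathbf r(v)$ tend to $1$, and $d_2^j\chi(\mu)\eta_K\to x^\nu$. So (3.7) yields

$$\ell G^jW\mathbf r(v_1)\to P(x).$$

Let $i$ be the least integer with $|d_1|^i|d_2|^j\le1/K$, and define

$$\Gamma_K=F^iG^jWF^i.$$

Its length is $O(\log K)$. At $\mu=x/K$ we have $F^i=\lambda_1^i\mathbf r(v_1)\ell+O(|d_1|^i)$ and $G^jW=O(|d_2|^j)$. Hence

$$\Gamma_K=\lambda_1^{2i}\big(\ell G^jW\mathbf r(v_1)\big)\Pi_1+O(1/K),$$

which proves (3.5).

For (3.6), expand $\Gamma_K(x/K)=\sum_rY_rx^r$. For large $K$ we have $\|Y_0\|=1$, and each fixed coefficient $Y_r$ is bounded in $K$ by (3.5). Since $|\Gamma_K|=O(\log K)$, there is a fixed integer $a\ge1$ with $\sum_r\|Y_r\|K^r\le K^a$. Consequently $\sum_{r\ge a}\|Y_r\|x^r\le x^a$ for $0\le x\le K$. The whole sum thus has norm at most $1+C(x+\dots+x^a)$, and (3.6) follows. □

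**Theorem 3.5** *Let the parameters be admissible and satisfy (1.3), and let $1/2<s<1$. There are an ordering and constants $c,C>0$, all depending only on $s$ and the parameters, such that*

$$\|W_k(\mu)\|\le\exp\big(C\log^2(k+1)-ck\mu^s\big),\qquad k\ge1,\quad 0<\mu\le1.\tag{3.8}$$

*For every $\kappa$ and every problem in $\mathcal C_\kappa$, this ordering has asymptotic convergence factor at most $\exp(-c\kappa^{-s})$ per sweep. Moreover, $\mathrm{IT}(\kappa)=O(\kappa^s)$.*

*Proof* We use two classical integrals from the theory of entire functions with zeros on a ray (see [9]):

$$\int_0^\infty\frac{\log|1-x|}{x^{1+s}}\,dx=\frac{\pi\cos\pi s}{s\sin\pi s},\qquad \int_0^\infty\frac{\log(1+rx)}{x^{1+s}}\,dx=\frac{\pi r^s}{s\sin\pi s}.$$

For a positive integer $r$, let

$$P(x)=(1-x)^r\sum_{j=0}^{\nu-1}\binom{r+j-1}{j}x^j=1+O(x^\nu).$$

For $x\ge0$ the sum is at most $(1+rx)^{\nu-1}$. Since $\cos\pi s<0$ and $s<1$, we can fix $r$ so large that

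$$\int_0^\infty\frac{\log|P(x)|}{x^{1+s}}\,dx\le\frac{\pi}{s\sin\pi s}\big(r\cos\pi s+(\nu-1)r^s\big)<0.\tag{3.9}$$

Take the words $\Gamma_K$ of Lemma 3.4 for this $P$. For $0<\eta<1$, define

$$\Phi(x)=\begin{cases}\log(|P(x)|+\eta),&\eta\le x\le1/\eta,\\ C_P\log(1+x),&\text{all other }x>0.\end{cases}$$

On $[\eta,1/\eta]$ we have $\log|P(x)|\le\Phi(x)\le\log(|P(x)|+x)$. By dominated convergence and (3.9), we can fix $\eta$ so that $\int_0^\infty\Phi(x)x^{-1-s}dx<0$. By Lemma 3.4 there is then a $K_0\ge2$ with

$$\log\|\Gamma_K(\mu)\|\le\Phi(K\mu),\qquad K\ge K_0,\quad 0<\mu\le1.\tag{3.10}$$

The function $\psi(u)=e^{-su}\Phi(e^u)$ is integrable, has bounded variation on $\mathbb R$, and has negative integral. For a sufficiently small $h>0$ and all real $u$,

$$\sum_{j\in\mathbb Z}\psi(u+jh)\le\frac1h\int_{\mathbb R}\psi+\operatorname{Var}\psi\le-1.$$

Put $K_j=K_0e^{jh}$ and $\mu_0=\eta/K_0$, and take $u=\log(K_0\mu)$. If $\mu\le\mu_0$, the terms with $j<0$ are nonnegative and can be dropped. For every $\mu$, the sum of the moduli of the terms is at most $C_1=h^{-1}\int|\psi|+\operatorname{Var}\psi$. Hence

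$$\sum_{j\ge0}K_j^{-s}\Phi(K_j\mu)\le\begin{cases}-\mu^s,&0<\mu\le\mu_0,\\ C_1,&\mu_0<\mu\le1.\end{cases}$$

By Lemma 3.1(ii), we can fix an integer $a\ge1$ such that

$$\log\|F(\mu)^a\|+\sum_{j\ge0}K_j^{-s}\Phi(K_j\mu)\le-\mu^s,\qquad 0<\mu\le1.\tag{3.11}$$

The ordering is made of rounds $N=1,2,\dots$. Round $N$ applies $F^a$ and then, in any order, every $\Gamma_{K_j}$, $j\ge0$, for which

$$\lfloor NK_j^{-s}\rfloor>\lfloor(N-1)K_j^{-s}\rfloor.$$

The first $N$ rounds use $\Gamma_{K_j}$ exactly $\lfloor NK_j^{-s}\rfloor$ times. Their total length $k_N$ satisfies $N\le k_N\le CN$, because $\sum_jK_j^{-s}\log K_j<\infty$. By (3.10) and (3.11),

$$\log\|W_{k_N}(\mu)\|\le-N\mu^s+\sum_{j\ge0}\max\{0,-\Phi(K_j\mu)\}\le C-N\mu^s.\tag{3.12}$$

The last step holds because $\Phi$ is bounded below and is negative only in $[\eta,1/\eta]$, which contains a bounded number of the points $K_j\mu$. Taking $N$ of order $\kappa^s$ gives $\mathrm{IT}(\kappa)=O(\kappa^s)$.

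Round $N$ involves only scales with $K_j^s\le N$, so it has $O(\log^2(N+1))$ sweeps. Each sweep has bounded norm on $[0,1]$. An incomplete round therefore adds at most $C\log^2(k+1)$ to (3.12), which proves (3.8). The assertion on the convergence factor follows from (2.3). □

The lower bounds use a standard inequality of potential theory.

**Lemma 3.6** (see [12]) *For $0<\delta<1$, let $\varrho_\delta$ be the probability measure on $[\delta^2,1]$ with density $\delta/\big(\pi x\sqrt{(x-\delta^2)(1-x)}\big)$. Every complex polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$ satisfies*

$$\int\log|\phi|\,d\varrho_\delta\ge-k\log\frac{1+\delta}{1-\delta}.$$

Here $\varrho_\delta$ is harmonic measure at $0$ for the complement of the interval, and $\log\frac{1+\delta}{1-\delta}$ is the value at $0$ of its Green function with pole at infinity. The formula for the density also gives

$$\int\sqrt x\,d\varrho_\delta\asymp\delta\log(1/\delta),\qquad 0<\delta\le1/2.\tag{3.13}$$

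**Theorem 3.7** *Let the parameters be admissible. There is a constant $C$ such that the following hold for all $\kappa\ge2$ and all words $W$ of length $k\ge1$.*

(i) *$\varepsilon_\kappa(W)\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$. Moreover, no ordering satisfies (3.8) with $s=1/2$.*

(ii) *If $\omega(2-\alpha)\le2$, then $\varepsilon_\kappa(W)\ge\exp(-Ck/\kappa)$.*

(iii) *If $\omega(2-\alpha)>2$ and $\alpha\omega=1$, then $\varepsilon_\kappa(W)\ge\exp(-Ck\kappa^{-1}\log\kappa)$.*

*Proof* (i) The entry $W_{22}$ has degree at most $k$ and equals $1$ at $0$. Lemma 3.6 with $\delta=\kappa^{-1/2}$ gives the first claim, which is the usual Chebyshev bound. If (3.8) held with $s=1/2$, the same lemma would give, as $k\to\infty$,

$$c\int\sqrt x\,d\varrho_\delta\le\log\frac{1+\delta}{1-\delta}$$

for all $\delta$. This contradicts (3.13) for small $\delta$.

(ii) Now $|d_1|,|d_2|\le1$, so $|W_{22}(\mu)|\le e^{Ck|\mu|}$ for all complex $\mu$. Remove the segment $[1/\kappa,2/\kappa]$ from the disc $|\mu|<3/\kappa$. By scaling, the harmonic measure $\vartheta>0$ of this segment at $0$ does not depend on $\kappa$. The two-constants theorem gives

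$$0=\log|W_{22}(0)|\le\vartheta\log\varepsilon_\kappa(W)+3Ck/\kappa.$$

(iii) Now $d_1=0$ and $d_2<-1$. Thus $F=\mathbf fe_2^T$ with $\mathbf f=(-t_1\mu,1-t_1\mu)^T$. Put $\phi_j=e_2^TG^j\mathbf f$ for $j\ge0$. Then

$$\deg\phi_j\le j+1,\qquad \phi_j(0)=1,\qquad \phi_j'(0)=-(t_1+jt_2).$$

We claim that there are polynomials $\psi_j$ of degree at most $j+1$, with $\psi_j(0)=1$, such that

$$|\phi_j(\mu)|\ge e^{-C(j+1)\mu}|\psi_j(\mu^2)|,\qquad \mu\ge0.\tag{3.14}$$

Factor $\phi_j=\prod_i(1-w_i\mu)$. For each factor,

$$|1-w\mu|\ge e^{-|w|\mu}|1-w^2\mu^2|.\tag{3.15}$$

This settles any finite number of $j$, so let $j$ be large.

By (3.1), $\phi_j=\lambda_2^j\gamma_1+(d_2/\lambda_2)^j\gamma_2$ near $0$. Here $\gamma_1,\gamma_2$ are analytic and independent of $j$, and $\gamma_1(0)=1$. The second row of $G\mathbf r(v_2)=\lambda_2\mathbf r(v_2)$ reads $\lambda_2=1-t_2\mu-t_2\mu^2v_2$. Hence

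$$(\lambda_2-d_2/\lambda_2)\gamma_2=\lambda_2\phi_0-\phi_1=t_2\mu^2\big(t_1-(1-t_1\mu)v_2\big).$$

Since $v_2(0)<0$, we get $\gamma_2=\gamma_0\mu^2+O(\mu^3)$ with $\gamma_0>0$.

Fix a small closed disc $|\mu|\le\rho$ on which $\gamma_2/\mu^2\ne0$ and $|d_2/\lambda_2^2|>1$. By Rouché's theorem, for large $j$ the polynomial $\phi_j$ has exactly two zeros there, say $1/w_1$ and $1/w_2$. All other $w_i$ satisfy $|w_i|\le1/\rho$, and we treat them by (3.15). The value of $\phi_j'(0)$ shows that $\varsigma:=|w_1+w_2|=O(j)$.

Put $L_j=(\gamma_0|d_2|^j)^{1/2}$. Then $\phi_j(x/L_j)=1+(-1)^jx^2+o(1)$ locally uniformly, so Hurwitz's theorem locates the two zeros.

If $j$ is odd, they are real and have opposite signs, say $w_1>0>w_2$. Since $1+w_1\mu\le(1-w_2\mu)(1+\varsigma\mu)$, we have

$$|(1-w_1\mu)(1-w_2\mu)|\ge e^{-\varsigma\mu}|1-w_1^2\mu^2|.$$

If $j$ is even, they are complex conjugates and $w_1w_2\sim L_j^2$, so $w_1w_2\ge\varsigma^2$ for large $j$. Then

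$$(1-w_1\mu)(1-w_2\mu)\ge1-\varsigma\mu+\varsigma^2\mu^2\ge(1+\varsigma\mu)^{-1}\ge e^{-\varsigma\mu}.$$

This proves (3.14).

Write $W=G^{j_l}FG^{j_{l-1}}\cdots FG^{j_0}$ with all $j_i\ge0$. Then $e_2^TW\mathbf f=\prod_i\phi_{j_i}$ and $\sum_i(j_i+1)=k+1$. As $\|\mathbf f\|\le e^{C\mu}$, (3.14) gives

$$\|W(\mu)\|\ge e^{-Ck\mu}|\phi(\mu^2)|$$

for a polynomial $\phi$ of degree at most $k+1$ with $\phi(0)=1$. Put $\mu=\sqrt x$, take logarithms and integrate against $\varrho_{1/\kappa}$. Lemma 3.6 and (3.13) give (iii). □

**Corollary 3.8** *For all admissible parameters,*

$$\lim_{\kappa\to\infty}\frac{\log\mathrm{IT}(\kappa)}{\log\kappa}=\begin{cases}1/2,&\text{if }\omega(2-\alpha)>2\text{ and }\alpha\omega\ne1,\\ 1,&\text{otherwise.}\end{cases}$$

*Proof* Lemma 3.1(ii) gives $\mathrm{IT}(\kappa)=O(\kappa)$ in all cases. The rest follows from Theorems 3.5 and 3.7. □

Theorem 3.5 of [15] allows a nonsingular $Q$ when the eigenvalues of $Q^{-1}S$ are real and of one sign. If both signs occur, neither the GNSOR-like nor the GNSSOR-like method converges for any real parameters. Indeed, each polynomial in (2.4) equals a constant times $\mu$ at $\lambda=1$, and convergence needs this value to be positive. After a rescaling of $Q$, ordering removes the restriction.

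**Theorem 3.9** *Let the parameters be admissible and satisfy (1.3). Fix $A$, $B$ and any real nonsingular $Q$. There are words of length $O(\log K)$, depending on $A$, $B$ and $Q$, whose iteration matrices with $KQ$ in place of $Q$ tend to zero as $K\to\infty$.*

*Proof* The derivation of (2.2) did not use symmetry of $Q$. The real polynomial $P(x)=\det(I-x^\nu H^{-\nu})$ is $1+O(x^\nu)$ and is divisible by the characteristic polynomial of $H$. Hence $P(H)=0$. By (3.5) and the holomorphic functional calculus, $\Gamma_K(H/K)\to0$. The factor $\det\Gamma_K$ that multiplies $\xi_0$ also tends to $0$. □

## 4 Examples

The following examples are exact calculations.

**Example 4.1** Let $\beta=0$ and $\tau=1/4$, so that $t_1=1/4$ and $t_2=1/3$. All three choices in Table 1 satisfy (2.5).

**Table 1** Least number of sweeps that halves the error on $\mathcal C_\kappa$

| | $\alpha$ | $\omega$ | $d_1$ | $d_2$ | $\mathrm{IT}(\kappa)$ |
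|---|---|---|---|---|---|
| Case I | $1/2$ | $3/2$ | $1/4$ | $-2$ | $\kappa^{1/2+o(1)}$ |
| Case II | $1$ | $3/4$ | $1/4$ | $1/4$ | $\Theta(\kappa)$ |
| Case III | $3/5$ | $5/3$ | $0$ | $-2$ | between $c\kappa/\log\kappa$ and $C\kappa$ |

Case II has the same forward sweep as Case I, and Case III has the same backward sweep. So the acceleration belongs to the pair of sweeps. In Case I, up to $O(\kappa^{-2})$, the worst-case factor per sweep is $1-1/(4\kappa)$ for the GNSOR-like method and $1-7/(24\kappa)$ for the GNSSOR-like method. The backward sweep alone diverges, since its determinant is $-2$.

**Example 4.2** In Case I we have $v_1(0)=1/3$, $v_2(0)=-2/9$ and $\chi(\mu)=\mu^2/36+O(\mu^3)$, so $\nu=2$. For odd $j\to\infty$ and $K=\sqrt{5\cdot2^j}/18$, formulas (3.1) and (3.7) give

$$(F^jG^jF^j)(x/K)\to(1-x^2)E.$$

Thus about $6\log_2K$ sweeps almost annihilate the component $\mu=1/K$. Forward sweeps alone need order $K$ steps to halve it.

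The polynomial $1-x^2$ does not make the integral in (3.9) negative for any $s<1$, which is why Lemma 3.3 is needed. For $P(x)=(1-x)^r(1+rx)$ the integral has the sign of $r\cos\pi s+r^s$. Hence $r=4$ serves for all $s\in(3/4,1)$, and $r=8$ for all $s\in(2/3,1)$.

## 5 Concluding remark

For fixed admissible parameters, ordering the two sweeps lowers the exponent of $\kappa$ from $1$ to the optimal value $1/2$ exactly when (1.3) holds. The result is for exact arithmetic. The words $\Gamma_K$ amplify a small component by a power of $K$, and we claim neither numerical stability nor small constants. Although no single ordering satisfies (3.8) with $s=1/2$, we do not know whether orders that depend on $\kappa$ give $\mathrm{IT}(\kappa)=O(\sqrt\kappa)$ under (1.3). We also do not know whether the logarithm in Theorem 3.7(iii) is needed.

## References

1. Agarwal, N., Goel, S., Zhang, C.: Acceleration via fractal learning rate schedules. arXiv:2103.01338 (2021)
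2. Altschuler, J.M., Parrilo, P.A.: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790 (2024)
3. Bai, Z.Z., Parlett, B.N., Wang, Z.Q.: On generalized successive overrelaxation methods for augmented linear systems. Numer. Math. **102**, 1–38 (2005)
4. Benzi, M., Golub, G.H., Liesen, J.: Numerical solution of saddle point problems. Acta Numer. **14**, 1–137 (2005)
5. Berger, P., Crovisier, S., Pujals, E.: Iterated functions systems, blenders and parablenders. arXiv:1603.01241 (2016)
6. Darvishi, M.T., Hessari, P.: Symmetric SOR method for augmented systems. Appl. Math. Comput. **183**, 409–415 (2006)
7. Golub, G.H., Wu, X., Yuan, J.Y.: SOR-like methods for augmented systems. BIT Numer. Math. **41**, 71–85 (2001)
8. Goujaud, B., Scieur, D., Dieuleveut, A., Taylor, A., Pedregosa, F.: Super-acceleration with cyclical step-sizes. arXiv:2106.09687 (2021)
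9. Levin, B.Ya.: Distribution of Zeros of Entire Functions. American Mathematical Society, Providence (1964)
10. Louka, M.A., Missirlis, N.M.: A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems. Numer. Math. **131**, 517–540 (2015)
11. Oswald, P., Zhou, W.: Random reordering in SOR-type methods. arXiv:1510.04727 (2015)
12. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge (1995)
13. Wang, H.D., Huang, Z.D.: On a new SSOR-like method with four parameters for the augmented systems. East Asian J. Appl. Math. **7**, 82–100 (2017)
14. Wang, J.K.: Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv:2402.13988 (2024)
15. Wen, R., Wu, R., Guan, J.: Some generalizations of the new SOR-like method for solving symmetric saddle-point problems. J. Inequal. Appl. (2018)
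16. Wu, S.L., Huang, T.Z., Zhao, X.L.: A modified SSOR iterative method for augmented systems. J. Comput. Appl. Math. **228**, 424–433 (2009)
17. Young, D.M.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. **32**, 243–255 (1953)
18. Young, D.M.: Iterative Solution of Large Linear Systems. Academic Press, New York (1971)
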